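# SWEEP: Radial Reconfiguration of Multi-Source Distribution Networks with a Size-Independent Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution networks are built meshed but operated radially. This paper asks how much loss radial operation must add when many sources have prescribed injections. The published guarantees for general networks grow polynomially with the network size. We give a guarantee that depends only on the loading. Let $f$ be any meshed flow without directed cycles, and let $U$ be the largest inflow of a node at which lines merge. A deterministic polynomial-time algorithm, SWEEP, turns $f$ into a radial flow with the same injections. Under any prescribed weighting of the lines, the increase in line flow has an exponential tail at scale $U$, with absolute constants. It follows that the quadratic loss can be brought within a factor $O(\eta^{-1}\log(2/\eta))$ of the meshed optimum, where $\eta\le 1$ is the root-mean-square line flow in units of $U$. This holds for every topology, all resistances and any number of sources. A factor $1/\eta$ is necessary, and no tail lighter than exponential is possible.

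## 1 Introduction

Electricity, gas and water networks contain redundant lines, and operators often open switches until the active lines form a forest. Choosing this forest to minimize losses is a classical problem [1, 2]. Distributed generation makes it harder. When each source has a fixed injection, every tree must balance exactly, and a node may have to be fed from several sides.

Vendrell Gallart, Bent and Kia [3] proposed the tree-growing algorithm FORWARD for this setting and left its optimality gap open. Wallisch et al. [4] then showed that the problem on $n$ nodes can be approximated within $n-1$, but not within $n^{1-\varepsilon}$ unless P = NP. A useful guarantee must therefore depend on some property of the instance. Their result does not say whether a large network with many sources is costly to operate radially merely because it is large.

This paper shows that it is not. Our algorithm, SWEEP, also grows trees from the sources, but it maintains a complete flow while doing so. It opens lines by moving flow between neighboring exits of a tree, and it chooses the direction of each move by a convex price.

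The main contributions are as follows.

- We prove that every acyclic flow $f$ can be rounded to a radial flow $x$ satisfying $\sum_e w_e\exp(c(x_e-f_e)/U)\le 400\sum_e w_e$, for any given weights $w\ge0$ and an absolute constant $c>0$ (Theorem 2).
- We deduce an optimality gap of $O(\eta^{-1}\log(2/\eta))$ for the quadratic loss (Theorem 8). As a comparison with the meshed optimum, this is tight up to the logarithm.
- For a substation with tapered feeders and distributed generators, we replace $U$ by a line-dependent quantity (Theorem 9).

The constants in our proofs are very large. The results determine how the cost of radiality scales and are not design margins.

*Related work:* For one source, Gupta et al. [5] obtain the ratio $O(\min\{m-n,n\})$ on networks with $m$ lines, and a constant ratio on uniform grids; see also [6]. Wallisch et al. [4] obtain $O(\sqrt n)$ for one source and equal resistances. A sequel to [3] gives a probabilistic bound for FORWARD in terms of the sizes of its candidate sets [7].

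The closest earlier result is the confluent flow theorem of Chen et al. [8]. In our terms, it treats one source with $k$ feeders and bounds the largest radial load by $1+\ln k$ times the largest meshed load of a node other than the source. It does not cover several fixed injections or weighted losses. Debgupta, Morell and Skutella [9] round multi-source flows to one path per source–sink pair, but the union of these paths need not be a forest.

Several ingredients below come from these works. The cycles along which we push flow descend from the alternating cycles of Dinitz, Garg and Goemans [10] and the sawtooth cycles of [8], which also uses an exponential potential. Removing a tree with one exit resembles steps in [3] and [9]. Lemma 7 adapts an argument of [11, 12]. The new ingredients are the pricing rule and its analysis in Section 7.

## 2 Problem Setting

Consider a connected network with $n$ nodes and $m$ bidirectional lines. Node $i$ has an injection $p_i$, with $\sum_i p_i=0$. It is a *source* if $p_i>0$ and a *sink* if $p_i<0$. Line $e$ has resistance $C_e>0$ and capacity $\bar x_e\in(0,\infty]$.

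A *flow* $x$ gives each line a direction and a value $x_e\ge0$, so that outflow minus inflow equals $p_i$ at every node. Its *support* $\operatorname{supp}x$ consists of the directed lines, or *arcs*, of positive value.

**Definition 1** *(Acyclic and radial flows).* A flow is *acyclic* if its support has no directed cycle. It is *radial* if its support is a polyforest, that is, if it has no cycle even when directions are ignored.

The reconfiguration problem of [3] is

$$\min\ L(x)=\sum\nolimits_e C_ex_e^2\quad\text{subject to}\quad x\text{ is a radial flow},\quad x\le\bar x. \tag{1}$$

Dropping radiality gives the *meshed relaxation*, a convex quadratic program solvable in polynomial time.

**Assumption 1** *(Meshed feasibility).* The meshed relaxation is feasible.

Its optimum $f^\star$ is acyclic, because canceling a directed cycle lowers the loss. Moreover, $L(f^\star)$ is a lower bound for (1).

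**Definition 2** *(Merge load and load factor).* A *merge node* of an acyclic flow $f$ is a node entered by at least two arcs of $\operatorname{supp}f$. The *merge load* $U(f)$ is the largest inflow of a merge node. The *load factor* is

$$\eta(f)=\min\left\{1,\ \frac1{U(f)}\left(\frac{L(f)}{\sum_{e\in\operatorname{supp}f}C_e}\right)^{1/2}\right\}.$$

An acyclic flow without merge nodes is already radial, so we disregard that case. A substation or trunk that is not a merge node may carry far more than $U(f)$.

## 3 Notations

We write $r^+=\max\{r,0\}$. All constants hidden in $O(\cdot)$ are absolute. Two flows that are compared always have the same injections. An *out-tree* is a tree directed away from its root, and *below* means farther from the root. Every node is reachable from itself.

## 4 Lower Bounds and Objective Statement

Deciding whether (1) is feasible is NP-hard [3]. Hence, unless P = NP, no polynomial-time algorithm finds a feasible point whenever one exists. We do not use the guarantee of this kind stated in [3]. Instead we meet radiality and all injections exactly, and we bound the overload. Two examples show what can be hoped for. The first appears in [5] and the second is adapted from [8].

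**Lemma 1** *(Limits of radial operation).*

(a) For every integer $k\ge2$ there is a network with $\eta(f^\star)=1/k$ in which every radial flow has loss $kL(f^\star)$.

(b) For every integer $k\ge2$ there is an acyclic flow $f$ with $U(f)=1$, and a set of $k$ lines with $f_e=1$, such that every radial flow puts more than $\ln k$ on one of these lines.

*Proof.* (a) Join a unit source to a unit sink by $k$ disjoint two-line paths, with unit resistances and no capacities. The even split is optimal. It has loss $2/k$, merge load $1$ and load factor $1/k$. A radial flow uses one path and has loss $2$.

(b) Take sinks $(i,j)$, $1\le j\le i\le k$, of demand $1/i$. A single source feeds each node $(k,j)$ with one unit. For $i<k$, node $(i,j)$ receives $(i+1-j)/(i+1)$ from $(i+1,j)$ and $j/(i+1)$ from $(i+1,j+1)$. This is a flow in which every sink has inflow $1$. In any radial flow, the path from the source to $(1,1)$ meets every row $i$. Its first line therefore carries at least $\sum_{i\le k}1/i>\ln k$. ∎

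Our objective is the following theorem.

**Theorem 2** *(Radial rounding with exponential tails).* There is an absolute constant $c>0$ with the following property. Given an acyclic flow $f$, a positive number $U\ge U(f)$ and weights $w_e\ge0$, SWEEP computes in polynomial time a radial flow $x$ with $\operatorname{supp}x\subseteq\operatorname{supp}f$ and

$$\sum\nolimits_e w_e\exp\left(c\,\frac{x_e-f_e}{U}\right)\le400\sum\nolimits_e w_e. \tag{2}$$

By Lemma 1(b), no function of superexponential growth can replace the exponential in (2).

If $f\le\bar x$, the lines overloaded by more than $TU$ hold at most a fraction $400e^{-cT}$ of the weight. Also, the same flow $x$ satisfies

$$\sum\nolimits_e w_e\big((x_e-f_e)^+\big)^r\le400\,(rU/c)^r\sum\nolimits_e w_e\qquad\text{for all }r\ge1, \tag{3}$$

since $\xi^r\le r^re^\xi$ for $\xi\ge0$. Thus the theorem covers other power-law losses as well.

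## 5 Decomposition of the Growing Trees

We scale so that $U=1$. We may also assume that no node has more than two outgoing arcs in $\operatorname{supp}f$. Otherwise, route its outgoing arcs through a binary out-tree of new nodes with zero injection, and give the new arcs weight zero. This creates no merge node and at most doubles the number of arcs. In any flow on the enlarged digraph, the used part of such an out-tree is connected to its root. Contracting it therefore preserves radiality.

### 5.1 Ports, forks and marks

The algorithm maintains a flow $x$ and a working subgraph $H$ of its support. Some nodes of $H$ are *settled*. A settled node has at most one entering arc in $H$, and that arc comes from a settled node. The settled nodes thus span disjoint out-trees, which we call *trees*.

A *port* of a tree is an arc of $H$ from that tree to an unsettled node. Fix a left-to-right order of the outgoing arcs at every node. This orders the ports of each tree.

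A *branch* of a settled node is one of its outgoing arcs in $H$, together with all tree arcs and ports below that arc. A *fork* is a settled node with ports in two branches. It separates two consecutive ports, namely the last port of its left branch and the first port of its right branch. Every two consecutive ports are separated by exactly one fork. We place a *wall* before the first port and another after the last. Forks and walls are called *gaps*.

Each tree arc has an *opening mark*, which lies in the gap just before the first port below the arc, and a *closing mark*, which lies in the gap just after the last. So the closing marks in a fork belong to the tree arcs leading from it to the port on its left. The opening marks belong to the tree arcs leading to the port on its right. A mark is *finished* once it lies in a wall, or its arc is deleted or has no port below it.

A *transfer* of $\delta$ across a fork sends $\delta$ along the tree path from the tail of one adjacent port to the tail of the other. Every mark has a *shift*, initially zero. A rightward transfer adds $\delta$ to the shifts of the opening marks in the fork and subtracts $\delta$ from those of the closing marks. A leftward transfer does the opposite. Tree arcs will change only through transfers. Hence

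$$x_e=(\text{flow on }e\text{ when it became a tree arc})+(\text{sum of the shifts of its two marks}). \tag{4}$$

### 5.2 How the trees change

Apart from the creation and removal of whole trees, there are two events. A port may become a tree arc and be replaced by the zero, one or two outgoing arcs of its head. An arc may be deleted; if it is a tree arc, the part below it becomes a separate tree.

Neither event reorders ports, and a branch without ports never regains one. So a finished mark stays finished, and a fork that *vanishes* (ceases to be a fork) never returns. A new fork contains no marks.

The *guard* of a fork $u$ is the gap just before the first port of its left branch. The following properties and their mirror images follow directly.

**(P1)** An unfinished mark stays in its fork until that fork vanishes. Suppose $u$ vanishes because its left branch loses its last port, and let $z$ be its guard at that moment. Then the marks of that branch lying in $u$ or $z$ are finished, and the opening marks in $u$ move to $z$.

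**(P2)** The guard of $u$ changes only if it vanishes or a deletion separates it from $u$. In the latter case the new guard is a wall. A guard that is a wall remains a wall.

**(P3)** Suppose two gaps, not both walls, have a single port between them at some time. As long as both remain gaps of one tree, the ports between them are exactly the ports at or below some arc. An arc with this property keeps it during that period.

In (P3) and below, we regard the left wall and the right wall as common to all trees.

## 6 Algorithm Design

SWEEP has four components. *Retire* removes a tree that no remaining cycle can pass through. *Grow* settles a node. *Push* empties an arc when neither of these applies. *Reweight* updates the weights that determine prices.

**Algorithm 1** SWEEP

```
Require: acyclic flow f, weights w
 1: x ← f;  H ← supp f;  all nodes are unsettled
 2: while H has a node do
 3:   if some tree has at most one port then
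 4:     Retire: remove the tree and its port from H, keeping their flows
 5:   else if some unsettled node has no entering arc in H,
           or its only entering arc in H is a port, then
 6:     Grow: settle that node
 7:   else
 8:     Push;  Reweight
 9:     delete the arcs of zero flow from H, one at a time
10: return x
```

### 6.1 Algorithm's components

#### 6.1.1 Tokens and Reweight

Let $K\ge2$ be an integer constant, fixed in Section 7.4. Every mark carries a *token* with a weight $\omega$ and an offset $s$. When $e$ becomes a tree arc, each of its two marks receives a token with $\omega=w_e$ and $s=0$. Transfers change the offset exactly as they change the shift.

Reweight replaces a token with $s>K-1$ by a new token of weight $\frac32\omega$ and offset $s-(K-1)$. It replaces a token with $s<-(K-1)$ by one of weight $\frac23\omega$ and offset $s+(K-1)$. A push will change each offset by at most $1$. Thus $|s|\le K$ always, and $|s|\le K-1$ after every Reweight.

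#### 6.1.2 Prices

Let

$$\varphi(s)=2s+\frac{s^2}{2K},\qquad\text{so that }1\le\varphi'(s)\le3\text{ for }|s|\le K.$$

The *cost* of a transfer is the change it causes in the sum of $\omega\varphi(s)$ over all tokens.

A *crossing* $\gamma$ is a fork $z$ together with a direction. Let $a_\gamma$ be the total weight of the tokens whose offsets it raises, and $b_\gamma$ the total weight of those it lowers. Put $\Psi_z=a_\gamma+b_\gamma$. After $\xi$ units have been transferred along $\gamma$, the marginal cost is

$$g_\gamma(\xi)=\sum_{\text{raised}}\omega\varphi'(s+\xi)-\sum_{\text{lowered}}\omega\varphi'(s-\xi)=g_\gamma(0)+\xi\,\Psi_z/K. \tag{5}$$

The bounds on $\varphi'$ give

$$a_\gamma-3b_\gamma\le g_\gamma(\xi)\le3a_\gamma-b_\gamma. \tag{6}$$

This holds for $\xi=0$ at all times, and for $0\le\xi\le1$ just before a push.

The *price* of $\gamma$ is $g_\gamma(1)$, and crossing a wall has price $+\infty$. Each port has two outward crossings, one through each adjacent gap. It *chooses* the cheaper one, breaking ties arbitrarily. The *price of the port* is the price of the chosen crossing.

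#### 6.1.3 Push

Form an auxiliary graph whose vertices are the ports and the unsettled nodes. Its edges are the arcs of $H$ between unsettled nodes, an edge from each port to its head, and an edge for each fork joining its two adjacent ports. Start at any unsettled node and walk by these rules.

- At an unsettled node, go backward along an entering arc of $H$, other than a port by which the walk has just arrived. If this arc is a port, the walk arrives at that port.
- At a port reached from its head, take the crossing that the port has chosen.
- At a port reached across a fork, go to its head.

Stop at the first repeated vertex and keep the closed part of the walk. Define a circulation $\chi$ as follows. It is $-1$ on the arcs traversed backward and $+1$ on the ports traversed toward their heads. For each fork crossed, it includes a unit transfer in the direction of crossing. Replace $x$ by $x+\delta\chi$, with $\delta$ as large as nonnegativity permits.

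## 7 Radiality and Overload Analysis

### 7.1 Radiality

**Lemma 3** *(Properties of SWEEP's output).* Push is well defined. Before each push every port carries at most $1$, and $0<\delta\le1$. An arc that has not become a tree arc carries at most $\max\{f_e,1\}$. SWEEP terminates and returns a radial flow supported in $\operatorname{supp}f$.

*Proof.* When Push is called, every tree has at least two ports, so every port chooses a fork. Every unsettled node has an entering arc, and the head of every port has at least two. The walk can therefore always continue without reusing the edge it has just traversed. Its closed part is a simple cycle.

The fork edges form disjoint paths, and $H$ is acyclic. So the cycle contains both a port and an unsettled node, and hence it traverses some port backward. Replacing each port vertex by the tail of that port, and each fork edge by its tree path, gives a closed walk in $H$. Thus $\chi$ is a circulation, and it equals $-1$ on some port.

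If the cycle increases a port, it leaves the head of that port by decreasing another entering arc. So the inflow in $H$ of an unsettled node never increases. At a push, the head of every port has two entering arcs and is therefore a merge node of $f$. Hence every port carries at most $1$ before and after the push, and $\delta\le1$. Also $\delta>0$, since all arcs of $H$ have positive flow. Ports are the only non-tree arcs that increase, which gives the bound $\max\{f_e,1\}$.

Each iteration removes a tree, settles a node or deletes an arc, so the algorithm terminates. Suppose the final support had an undirected cycle, and consider the first retired tree that meets it. The cycle cannot lie inside this tree. It would therefore use two arcs between the tree and nodes retired later. But there is at most one such arc. ∎

A push changes the flow on a port by the net transfer toward it across its two gaps. Combining this with (4) gives the following.

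**(P4)** For two gaps as in (P3), let $\underline x$ be the least flow on an arc with the property stated there. A push lowers $\underline x$ by the net outward transfer across the two gaps. No other event raises $\underline x$.

### 7.2 Replacing tokens is costly

Let $W_0$ be the total weight of the initial tokens of all marks. Let $W$ be the total weight of all tokens ever created, and let $\Gamma$ be the total cost of all transfers. We bound $\Gamma$ from both sides and conclude that $W=O(W_0)$.

**Lemma 4** *(Lower bound on the cost).* $\Gamma\ge(K/10-6)W-5KW_0$.

*Proof.* Let $A$, $D$ and $F$ be the total weights of the tokens that are replaced by heavier ones, replaced by lighter ones, and never replaced. Then

$$A+D+F=W=W_0+\tfrac32A+\tfrac23D.$$

Hence $D+F\le3W_0+\frac32A$, and so $A\ge\frac25W-\frac65W_0$.

A token contributes $\omega(\varphi(s_{\rm last})-\varphi(s_{\rm first}))$ to $\Gamma$. We have $|s_{\rm first}|\le1$, so $\varphi(s_{\rm first})\le3$. Always $\varphi(s_{\rm last})\ge\varphi(-K)=-\frac32K$. For the tokens counted in $A$, we have $\varphi(s_{\rm last})\ge\varphi(K)-3=\frac52K-3$. Therefore

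$$\Gamma\ge4KA-\tfrac32KW-6W\ge(K/10-6)W-5KW_0.\qquad∎$$

### 7.3 The pricing rule is cheap

We first assign a scale to every fork, using the whole run. The arcs that are ever tree arcs form a forest of out-trees. Give each such arc a *length* equal to the total weight of all tokens that its marks ever carry. The total length is $W$.

For a node $z$ that is ever a fork, let $\lambda_z$ and $\rho_z$ be the greatest lengths of downward paths in this forest that start with its left and right arc, respectively. The value is zero if that arc never becomes a tree arc. Put $h_z=\min\{\lambda_z,\rho_z\}$. Decompose the forest into arc-disjoint paths by always continuing along a longest downward path. A path of length $h_z$ starts at each $z$ with $h_z>0$, so

$$\sum\nolimits_z h_z\le W. \tag{7}$$

Write $\operatorname{cl}(z)$ and $\operatorname{op}(z)$ for the current weights of the closing and opening tokens in $z$. At all times, $\operatorname{cl}(z)\le\lambda_z$ and $\operatorname{op}(z)\le\rho_z$.

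Let $\tau_z$ be the largest positive price of a port adjacent to $z$ at any push, or zero if there is none. The *scale* $\sigma_z$ is $\max\{h_z,\tau_z\}$ rounded up to an integer power of two, with zero left unchanged.

**Lemma 5** *(Total scale).* $\sum_z\sigma_z\le168\,W$.

The proof is in Appendix A.

**Lemma 6** *(Upper bound on the cost).* $\Gamma\le C_0W\log K$, where $C_0$ is an absolute constant that does not depend on $K$.

*Proof.* The idea is that a port pays a high price only when both of its crossings are expensive. It can release only one unit of flow before it must be refilled. Refilling it either earns a refund or makes one of those crossings cheaper.

*Step 1: Price levels.* Fix a level $t>0$. For a transfer of $\delta$ along $\gamma$, define its *excess* and its *refund* as the measures of the sets

$$\{\xi\in[0,\delta]:g_\gamma(\xi)>t\}\qquad\text{and}\qquad\{\xi\in[0,\delta]:g_\gamma(\xi)<-t\},$$

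respectively. Book the excess to $\gamma$. Book the refund, with a minus sign, to the opposite crossing $\bar\gamma$. If $E(t)$ is the total amount booked during the run, then

$$\Gamma=\int_0^\infty E(t)\,dt.$$

For a crossing $\gamma$ of a fork $z$ with $\Psi_z>0$, define its *slack*

$$d_\gamma=K\,(t-g_\gamma(0))^+/\Psi_z.$$

By (5), a transfer of $\delta$ along $\gamma$ lowers $d_\gamma$ by $\delta$ minus its excess. Since $g_{\bar\gamma}(0)=-g_\gamma(0)$, a transfer of $\delta$ along $\bar\gamma$ raises $d_\gamma$ by $\delta$ minus its refund. So if a push books $E_\gamma$ to $\gamma$, then

$$\text{net transfer along }\gamma=E_\gamma-(\text{change in }d_\gamma). \tag{8}$$

For walls, set $d_\gamma=E_\gamma=0$.

*Step 2: Accounts.* Call a fork $z$ *large* if $\sigma_z>t$. Call a crossing $\gamma$ of $z$ *hot* if

$$t<\theta_\gamma:=\min\{\sigma_z,\ (3a_\gamma-b_\gamma)^+\}.$$

Walls count as large and their crossings as hot.

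A transfer from a port has positive excess only if both outward prices of that port exceed $t$. In that case both adjacent gaps are large, by the definition of $\sigma$. Both outward crossings are hot, by (6). Both have slack less than $1$, by (5).

Consider two gaps that are consecutive among the large gaps of a tree, and let $\alpha,\beta$ be their outward crossings. Just before a push that books a positive excess to $\alpha$ or $\beta$, open an *account* for this pair unless one is already open. At such a push there is a single port between the two gaps, so (P3) and (P4) apply from then on. Close the account as soon as the gaps cease to be consecutive large gaps, or $\alpha$ or $\beta$ ceases to be hot. A crossing of a fork belongs to at most one open account, and every excess is booked within an open account.

The *balance* of the account is

$$B=\min\{4,Q^+\},\qquad\text{where}\quad Q=\underline x+3-d_\alpha-d_\beta.$$

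By (P4) and (8), a push changes $Q$ by $-(E_\alpha+E_\beta)$. We claim that it changes $B$ by at most $-(E_\alpha+E_\beta)$. This is clear if $E_\alpha+E_\beta\le0$. Otherwise there is a positive excess. Before the push there is then a single port between the gaps, $0<\underline x\le1$, and both slacks are below $1$. Thus $1<Q\le4$. The port uses only one outward crossing, so $E_\alpha+E_\beta\le1$. Hence $B=Q$ before and after the push, which proves the claim.

Balances lie in $[0,4]$, and amounts booked outside accounts are nonpositive. Apart from pushes, only changes of tokens can raise a balance. Therefore

$$E(t)\le4N(t)+J(t), \tag{9}$$

where $N(t)$ is the number of accounts and $J(t)$ is the total increase of balances caused by changes of tokens.

*Step 3: Counting accounts.* List the large forks of each tree in order, between the two walls. We count how often two entries, not both walls, become consecutive.

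The creation of a large fork produces two such pairs. Its vanishing produces at most one. A deletion that moves a nonempty proper part of a list to a new tree produces at most three, and moving an entire list produces none.

Each move of a proper part lowers by one the number of existing large forks minus the number of nonempty lists. This quantity is nonnegative. It rises only when a large fork is created, and then by at most one. In total, therefore, at most six pairs are produced per large fork.

While two gaps stay consecutive, a further account for them can open only after one of their outward crossings has turned hot again. Hence

$$N(t)\le6\,|\{z:\sigma_z>t\}|+M(t), \tag{10}$$

where $M(t)$ is the number of times a crossing turns hot.

*Step 4: Relevant changes of tokens.* Tokens enter and leave forks through Reweight and the events of Section 5.2. At each event, first close the accounts whose gaps are no longer consecutive large gaps. Then update the surviving forks one token at a time, removals first, varying the weight of the token continuously. Throughout, $\min\{\operatorname{cl}(z),\operatorname{op}(z)\}\le h_z\le\sigma_z$.

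Suppose $\Psi_z\ge5\sigma_z$. The heavier side of $z$ then weighs at least $4\sigma_z$. The crossing that raises the lighter side has $\theta_\gamma=0$. The other crossing has $\theta_\gamma=\sigma_z$, and $g_\gamma(0)\ge\sigma_z$ by (6), so its slack is zero at every level where it is hot. Changes made while $\Psi_z\ge5\sigma_z$ thus affect neither hotness nor balances.

Let $V$ be the total weight added to or removed from surviving forks $z$ while $\Psi_z<5\sigma_z$. A token removed from a surviving fork has been replaced, or its mark has been finished. So the removals total at most $W$. For each fork, $\min\{\Psi_z,5\sigma_z\}$ starts at zero and never exceeds $5\sigma_z$. By Lemma 5,

$$V\le2W+5\sum\nolimits_z\sigma_z=O(W). \tag{11}$$

A unit change of weight changes $\theta_\gamma$ by at most $3$ for each of the two crossings. Hence

$$\int_0^\infty M(t)\,dt\le6V. \tag{12}$$

*Step 5: Effect on balances.* Consider a continuous change of weight in $z$, and a crossing $\gamma$ of $z$. Per unit of weight, $g_\gamma(0)$ changes by at most $3$ and $\Psi_z$ changes by $1$. At a hot level, $t<3\Psi_z$ and $|g_\gamma(0)|\le3\Psi_z$. So $d_\gamma$ changes at rate at most $9K/\Psi_z$.

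This affects a balance only at levels where $\gamma$ belongs to an open account, $t\ge g_\gamma(0)$ and $0\le Q\le4$. We bound the measure of these levels at a given instant.

Scales are powers of two. So on an interval $2^i\le t<2^{i+1}$ the set of large forks is fixed, and hence the partner of $\gamma$ and the value $\underline x$ are fixed. On the part of this interval where $t\ge g_\gamma(0)$, the quantity $Q$ decreases in $t$ at rate at least $K/\Psi_z$. The affected levels in the interval therefore have measure at most $4\Psi_z/K$.

At most $\log_2(3K)+2$ such intervals meet $(\Psi_z/K,\,3\Psi_z)$. Including all levels below $\Psi_z/K$, the affected levels have measure at most $(9+4\log_2(3K))\Psi_z/K$. Multiplying by the rate and counting both crossings gives

$$\int_0^\infty J(t)\,dt\le18\,(9+4\log_2(3K))\,V. \tag{13}$$

Finally, integrate (9) and use (10)–(13) and Lemma 5:

$$\Gamma\le24\sum\nolimits_z\sigma_z+24V+18\,(9+4\log_2(3K))\,V=O(W\log K).\qquad∎$$

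### 7.4 Proof of Theorem 2

Choose $K$ so that $C_0\log K+6\le K/20$. Lemmas 4 and 6 give $KW/20\le5KW_0$, that is, $W\le100\,W_0$. Put

$$c=\frac{\ln(3/2)}{2(K-1)}.$$

Let $e$ be an arc that becomes a tree arc. For a mark of $e$, let $j$ be the number of its upward token replacements minus the number of downward ones. Its last token weighs $w_e(3/2)^j$, and its final shift is at most $(K-1)(j+1)$. Take the larger value of $j$ over the two marks. By (4) and Lemma 3,

$$x_e-f_e\le1+2(K-1)(j+1),\qquad\text{so}\qquad w_e\exp(c(x_e-f_e))\le2w_e(3/2)^j.$$

The sum over these arcs is at most $2W\le200\,W_0$, which is $400$ times their total weight. Every other arc has $x_e-f_e\le1$ and contributes at most $2w_e$. This proves (2). Lemma 3 gives radiality, and Section 9 gives the running time. ∎

## 8 Optimality Gap

With $r=2$, and with $w_e=C_e$ on the support of $f$, inequality (3) already gives $L(x)=O(\eta(f)^{-2})L(f)$. Solving one linear program before rounding improves this to a nearly tight bound.

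**Lemma 7** *(Control of a linear cost).* Let $\kappa_e\ge0$. Let $y$ minimize $\kappa^\top y$ over the flows on the arcs of $f$ with $0\le y\le2f$. Then every flow $x$ with $\operatorname{supp}x\subseteq\operatorname{supp}y$ satisfies $\kappa^\top x\le2\kappa^\top f$.

*Proof.* For small $\varepsilon>0$, the vector $y+\varepsilon(2f-y-x)$ has the required injections and lies between $0$ and $2f$. Optimality of $y$ gives $\kappa^\top(2f-y-x)\ge0$. ∎

**Theorem 8** *(Size-independent optimality gap).* Let $f$ be an acyclic flow with merge load $U$ and load factor $\eta$. One can compute in polynomial time a radial flow $x$ with

$$L(x)\le O\left(\frac1\eta\log\frac2\eta\right)L(f)\qquad\text{and}\qquad x_e\le2f_e+O(U\log m)\ \text{ for all }e.$$

In particular, for $f=f^\star$ the loss is at most this factor times the optimum of (1).

*Proof.* Let $S=\sum_{e\in\operatorname{supp}f}C_e$, so that $\eta^2U^2S\le L(f)$. Put

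$$T=\lceil(4/c)\ln(1/\eta)\rceil,\qquad\kappa_e=C_e(2f_e+TU),$$

and take $y$ from Lemma 7. Its merge load is at most $2U$. Apply Theorem 2 to $y$, with the bound $2U$ and the weights $w_e=C_e/S+1/m$ on $\operatorname{supp}f$. These weights sum to at most $2$. The terms $1/m$ give $x_e\le y_e+(2U/c)\ln(800m)$.

Let $r_e=(x_e-y_e-TU)^+$. Since $\xi^2\le e^\xi$ for $\xi\ge0$, the terms $C_e/S$ give

$$\sum\nolimits_eC_er_e^2\le800\,(2U/c)^2e^{-cT/2}S\le c_1L(f),\qquad c_1=3200/c^2.$$

Now $x_e\le2f_e+TU+r_e$. By Lemma 7 and the inequality $r_ex_e\le(r_e^2+x_e^2)/2$,

$$L(x)\le\kappa^\top x+\sum\nolimits_eC_er_ex_e\le2\kappa^\top f+\tfrac12c_1L(f)+\tfrac12L(x).$$

By the Cauchy–Schwarz inequality, $U\sum_eC_ef_e\le U\sqrt{S\,L(f)}\le L(f)/\eta$. Hence $\kappa^\top f\le(2+T/\eta)L(f)$, and

$$L(x)\le(8+c_1+4T/\eta)\,L(f).\qquad∎$$

By Lemma 1(a), only the logarithm can be removed from this comparison with $L(f)$.

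Flows often taper away from a substation, so that a single value $U$ is too coarse. Designate one source as the substation. For a node $i$, let $\mu_i$ be the largest inflow of a merge node reachable in $\operatorname{supp}f$ from $i$ or from any source other than the substation. Put $\mu_i=0$ if there is no such merge node. For an arc $e$ of $\operatorname{supp}f$ with head $i$, put $\mu_e=\mu_i$.

**Theorem 9** *(Tapered networks).* For every acyclic flow $f$, one can compute in polynomial time a radial flow $x$ with

$$\sqrt{L(x)}\le\sqrt{L(f)}+O(1)\Big(\sum\nolimits_{e\in\operatorname{supp}f}C_e\mu_e^2\Big)^{1/2}.$$

The proof applies Theorem 2 scale by scale and is given in Appendix A.

## 9 Complexity

After the reduction to out-degree two, there are $O(m)$ nodes and arcs. SWEEP therefore makes $O(m)$ iterations. Each iteration, including the computation of all prices, takes $O(m)$ arithmetic operations. The total is $O(m^2)$.

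The entries of $\chi$ lie in $\{0,\pm1,\pm2\}$, so a push at most doubles a common denominator of the flows and offsets. Reweight multiplies a weight by $3/2$ or $2/3$ at most once per push. All numbers thus keep polynomial encoding length. Theorem 8 adds one linear program, and Theorem 9 uses at most $n$ calls to SWEEP.

## 10 Demonstration Examples

We apply the bounds to three classes of networks with maximum degree $\Delta$. The number and placement of the sources are arbitrary.

*Well-utilized networks.* Suppose all lines have the same capacity $\bar x$, and $L(f^\star)\ge\nu^2\bar x^2\sum_eC_e$ for some $\nu\in(0,1]$. That is, the resistance-weighted root-mean-square utilization is at least $\nu$. Then $U(f^\star)\le\Delta\bar x$ and $\eta(f^\star)\ge\nu/\Delta$. For fixed $\nu$ and $\Delta$, Theorem 8 gives a constant loss ratio with arbitrary resistances.

*Expanding networks.* Suppose resistances equal $1$, there are no capacities, and $1\le|p_i|\le P$ for all $i$. Suppose also that every set $X$ of at most $n/2$ nodes has at least $\phi|X|$ boundary lines. The max-flow min-cut theorem gives an acyclic flow with $f_e\le P/\phi$, and hence with $U(f)\le\Delta P/\phi$. By (3), SWEEP returns a flow of loss $O(n\Delta^3P^2/\phi^2)$. In every flow, the lines at each node have total loss at least $1/\Delta$, so the loss is at least $n/(2\Delta)$. The approximation ratio is therefore $O(\Delta^4P^2/\phi^2)$, independent of $n$.

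*Arbitrary injections.* With unit resistances and no capacities, $U(f^\star)^2\le\Delta L(f^\star)$, so $\eta(f^\star)\ge(\Delta m)^{-1/2}$. For bounded degree, Theorem 8 gives an $O(\sqrt n\log n)$-approximation with no assumption on the loading. The multi-source ratio in [4] is $n-1$.

## 11 Conclusions

The loss caused by radial operation is bounded in terms of the load factor alone. The size of the network and the number of sources do not enter the bound. The underlying rounding theorem gives exponential tails under any weighting of the lines, and no lighter tail is possible.

Three questions remain open here. The first is whether the logarithm in Theorem 8 is needed. The second is whether the constants can be reduced to practical values. The third is whether every line can be kept at $O(U)$ when every node, including each source, handles at most $U$. The example in Lemma 1(b) does not rule this out, because its source is large.

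## Appendix A: Proofs

**Proof of Lemma 5.** Consider a port of price $\pi>0$ at a push. One of its two gaps is the lowest fork $u$ above it. Suppose the port lies in the left branch of $u$; the other case is symmetric. Its other gap is then the guard $z$ of $u$. By (6),

$$\pi\le3\operatorname{op}(u)\le3\rho_u.$$

If $z$ is a fork, then $u$ lies in its right branch, so $\rho_u\le\rho_z$. Also $0<\pi\le3\operatorname{cl}(z)-\operatorname{op}(z)$ by (6). Therefore

$$\pi\le3h_z\qquad\text{and}\qquad\operatorname{op}(z)\le3h_z. \tag{14}$$

Call a fork $u$ *exceptional* if $\tau_u>6h_u$. By (14) and its mirror image, $\tau_u$ is then attained by a port for which $u$ is the lowest fork above. Fix such a push, called the *witness* of $u$. We bound the sum of $\tau_u$ over the exceptional forks whose witnessing port lies in the left branch, and then double the result.

At the witness, the opening tokens in $u$ weigh at least $\tau_u/3$. Call such a token *lasting for $u$* if it later lies in at least two further forks. A token fails to be lasting only for the last two forks that it visits. So the exceptional forks whose non-lasting tokens weigh at least $\tau_u/6$ contribute at most $12W$ to the sum.

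For each remaining exceptional fork $u$, the lasting tokens weigh at least $\tau_u/6$. Group these forks by their guard $z$ at the witness. Lasting tokens move on to further forks. So (P1) and (P2) show that $z$ is a fork and that one of two cases holds.

*Case 1: $z$ vanishes while it is the guard of $u$.* Just before $z$ vanishes, all such forks $u$ have guard $z$. They therefore lie on one downward path, each lower one in the left branch of each higher one. Let $u'$ lie below $u$. Since $\rho_u\ge\tau_u/3>h_u$, we have $\lambda_u=h_u$. Hence

$$\tau_{u'}\le3\rho_{u'}\le3\lambda_u=3h_u<\tau_u/2.$$

The values decrease geometrically, and each is at most $3h_z$ by (14). Their sum is at most $6h_z$.

*Case 2: $u$ loses its left branch while $z$ is its guard.* Its lasting tokens move into $z$ and stay there until $z$ vanishes. Let $q$ be the last fork of this case to vanish, and let $u$ be another. We claim that $u$ vanishes before the witness of $q$.

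Suppose not. Then $u$ and $q$ both have guard $z$ when $u$ vanishes, so one lies in the left branch of the other. The left branch of $u$ loses its last port, while $q$ remains a fork with guard $z$. So $u$ must lie in the left branch of $q$. By (P1), the marks that moved from $u$ into $z$ are finished, at the latest, when $q$ loses its left branch. The fork $z$ still exists at that time. This contradicts the definition of lasting tokens and proves the claim.

At the witness of $q$, the lasting tokens of all the other forks of this case therefore lie in $z$. These sets of tokens are disjoint, because a token enters $z$ only once. By (14), they weigh at most $3h_z$ in total. So the sum of $\tau_u$ in Case 2 is at most $18h_z+\tau_q\le21h_z$.

By (7), the exceptional forks of both orientations contribute at most $2(12+27)W=78W$. For the other forks, $\max\{h_z,\tau_z\}\le6h_z$. Rounding to powers of two at most doubles each value, so $\sum_z\sigma_z\le2(78+6)W=168\,W$. ∎

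**Proof of Theorem 9.** Give each node $i$ with $\mu_i>0$ the rank $\lceil\log_2\mu_i\rceil$. Let $X_j$ be the set of nodes of rank at least $j$. The function $\mu$ does not increase along arcs, so no arc enters $X_j$ from outside.

Process the ranks that occur in decreasing order. At stage $j$, apply Theorem 2 to the current flow on the arcs inside $X_j$, with $U=2^j$ and weights $w_e=C_e2^{j_e-j}$. Here $j_e$ is the rank of the head of $e$. All other arcs keep their flows.

We check that $U=2^j$ is valid. Arcs entering nodes of rank $j$ have not yet changed, so merge nodes of rank $j$ have inflow at most $2^j$. Next, the flow inside $X_{j+1}$ is already radial. This set contains no source other than the substation, because the other sources have the smallest value of $\mu$. Following arcs backward from any of its nodes therefore leads to the substation. A merge node in $X_{j+1}$ would give two paths from the substation, and hence a cycle. So $X_{j+1}$ has no merge node.

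After the last stage, the flow is radial on the ranked nodes. Each unranked node has at most one entering arc and no arc to a ranked node. Adding these nodes in topological order preserves radiality.

Let $I_{e,j}\ge0$ be the positive part of the change on $e$ at stage $j$. By (3), with $c_2=1600/c^2$,

$$\sum_{e:\,j_e\ge j}C_e2^{j_e-j}I_{e,j}^2\le c_2\sum_{e:\,j_e\ge j}C_e2^{j_e+j}.$$

By the Cauchy–Schwarz inequality, $(\sum_{j\le j_e}I_{e,j})^2\le2\sum_{j\le j_e}2^{j_e-j}I_{e,j}^2$. Arcs with unranked heads never change. Summing over the stages and the remaining arcs gives

$$\sum\nolimits_eC_e\big((x_e-f_e)^+\big)^2\le4c_2\sum\nolimits_eC_e4^{j_e}\le16c_2\sum\nolimits_eC_e\mu_e^2.$$

The triangle inequality for the norm $\sqrt{L(\cdot)}$ completes the proof. ∎
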